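\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}

\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\unf}[1]{^{\langle #1\rangle}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A simultaneous Schur complement for the tensor-train format\\
and the ranks revealed by stationary points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine which tensors of bounded tensor-train (TT) rank have a given tensor $X$ as a stationary point of their low-rank approximation problem. They form a copy of the normal part of the tangent cone at $X$, under a polynomial map with polynomial inverse. The map comes from an explicit birational change of coordinates that acts as a Schur complement on all unfoldings at once. It sends every variety of bounded TT-rank through $X$ to its tangent cone at $X$, on a Zariski open neighborhood of $X$. These varieties are therefore locally isomorphic to their tangent cones, and the stratification by rank is Whitney regular. The construction works for every tree format, and no such map exists for crossing unfoldings. We apply it to the rank estimate of Vermeylen and Van Barel (2024), which can fail as stated, even at a unique global minimizer. For a generic target of any TT-rank, we give the exact value of the estimate at every stationary point. As a consequence, best approximations of such a target attain every feasible rank bound below its rank, and the rank-adaptive method with full data and exact inner solves reaches the target after logarithmically many rank updates.
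\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\E:=\R^{n_1\times\cdots\times n_d}$ carry the Frobenius inner product. The \emph{TT-rank} of $A\in\E$ lists the ranks of the unfoldings $A\unf{i}\in\R^{n_1\cdots n_i\times n_{i+1}\cdots n_d}$, $i=1,\dots,d-1$ \cite{Oseledets}. Write $\M_k$ for the manifold of tensors of TT-rank $k$ and $\M_{\le k}$ for the variety of tensors of TT-rank at most $k$. Our subject is the \emph{low-rank tensor approximation problem (LRTAP)}
\begin{equation}\label{eq:LRTAP}
\min_{X\in\M_{\le k}} f(X),\qquad f(X):=\tfrac12\|X-A\|^2,
\end{equation}
for a target $A$ whose own TT-rank $r'$ may be low and is not known.

A \emph{Riemannian rank-adaptive method (RRAM)} computes a stationary point $X$ of $f$ on a manifold $\M_r$ and then decides how to change $r$. For matrices the decision is easy: the residual $A-X$ is a Schur complement of $A$, it has rank $r'-r$, and it lies in the tangent cone $T_X\M_{\le r'}$. The RRAM of Vermeylen and Van Barel \cite{VVB} carries this idea over to the TT format, after earlier work on order three \cite{VOAV}. It takes its search directions from the part of the tangent cone that is normal to $\M_r$. Separately, it uses a description of $X$ in terms of the cores of $A$ \cite[Theorem 3.2]{VVB} to estimate $r_i'-r_i$ by the rank of a small matrix $P_i$. This matrix is the gradient contracted with all orthogonalized cores of $X$ except those at positions $i$ and $i+1$.

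We ask the converse question: \emph{given $X$, which targets of TT-rank at most $k$ have $X$ as a stationary point?} From order four on, their residuals need not lie in the tangent cone. Nevertheless, the set of these targets is isomorphic to the normal part of that cone.

The reason is the following identity. Let $H_i(G)$ be the matrix $G\unf{i}$ projected on the left and on the right onto the orthogonal complements of the column and row spaces of $X\unf{i}$. We construct a rational map $\Lambda_X$ with rational inverse, with $\Lambda_X(X)=0$ and $\mathrm{D}\Lambda_X(X)=\mathrm{id}$, such that
\begin{equation}\label{eq:intro}
\rank A\unf{i}=r_i+\rank H_i\big(\Lambda_X(A)\big),\qquad i=1,\dots,d-1.
\end{equation}
Its domain is a Zariski open set that contains every target for which $X$ is stationary. For one value of $i$, the ordinary Schur complement gives such a map. The point of \eqref{eq:intro} is that one map serves all $i$, although the $d-1$ Schur complements are different nonlinear functions of the same entries. This has three consequences.
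\begin{itemize}[leftmargin=*]
\item Every variety $\M_{\le k}$ through $X$ is Zariski locally isomorphic to its tangent cone at $X$, and $\Lambda_X^{-1}$ is a retraction with an explicit inverse, also at singular points (Corollary~\ref{cor:cone}).
\item The question above has the answer just stated (Theorem~\ref{thm:targets}).
\item For a generic $A\in\M_{r'}$, \emph{every} stationary point of \emph{every} rank $r$ satisfies
\begin{equation}\label{eq:introP}
r_i+\rank P_i=\min\{r_i',\ r_{i-1}n_i,\ n_{i+1}r_{i+1}\},
\end{equation}
where $r_0=r_d=1$ (Theorem~\ref{thm:generic}). The identity $r_i+\rank P_i=r_i'$ is stated without further hypotheses in \cite[Proposition 2]{VOAV} and \cite[Proposition 3.3]{VVB}. Section~\ref{sec:ex2} shows that neither the genericity nor the minimum can be dropped.
\end{itemize}

The closest earlier results on the local geometry are of first and second order. Kutschan \cite{Kutschan} determined the tangent cones of TT varieties and gave a retraction defined on their parameters. Yang, Gao and Yuan \cite{YGY} obtained the first- and second-order tangent sets for the TT, Tucker and hierarchical Tucker formats. Identity \eqref{eq:intro} replaces these approximations of the variety by an exact model. On the algebraic side, the ideals of these varieties are generated by minors of the unfoldings \cite{HPSS}, and each TT variety has a birational parametrization by Grassmannians \cite{BFHP}. A local model for one $k$ at a time could also be sought through Luna's slice theorem \cite{Luna}. That would not suffice here, because the target can be far from $X$.

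Our map is a matrix-valued version, on a tree, of the passage from moments to Boolean cumulants \cite{SW}. The use of scalar cumulants as birational coordinates for tensors, which corresponds to a base point of rank one, goes back to \cite{SZ,Zwiernik}; see also \cite{CCMRZ}. In particular, Micha{\l}ek, Oeding and Zwiernik \cite{MOZ} use interval partitions to relate the $3\times3$ minors that define the secant variety of the Segre variety to $2\times2$ minors in cumulants. We are not aware of an earlier version of \eqref{eq:intro} for arbitrary ranks and base points.

Section~\ref{sec:prelim} fixes the notation. The map $\Lambda_X$ is constructed in Section~\ref{sec:schur} and applied to stationary points in Section~\ref{sec:stat}. Section~\ref{sec:RRAM} draws the consequences for the RRAM.

\section{Preliminaries}\label{sec:prelim}

The proofs apply to any tree, so we work in that generality. We first introduce the format, then the contractions of a tensor with parts of $X$, and lastly a decomposition of the normal space.

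\subsection{Notation}

Fix a tree with vertex set $\V=\{1,\dots,d\}$, $d\ge2$. Vertex $v$ carries the mode of size $n_v\ge1$. A path gives the TT format. Setting $n_v=1$ at the inner vertices gives the Tucker format for a star and the hierarchical Tucker format for a binary tree. A \emph{subtree} is a nonempty connected set $S\subseteq\V$, and $E(S)$ is its set of edges.

For adjacent vertices $u\sim v$, let $B_{uv}$ be the component containing $u$ after the edge $uv$ is deleted. The unfolding $A\unf{uv}$ has the modes in $B_{uv}$ as row indices and those in $B_{vu}$ as column indices. The \emph{rank} of $A$ is the tuple of the ranks of these matrices, indexed by the edges. The sets $\M_k$ and $\M_{\le k}$ are defined as before. All rank tuples have positive entries and are compared entrywise. A tuple $k$ is \emph{feasible} if $\M_k\ne\emptyset$.

\subsection{Properties of the format}\label{sec:properties}

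We use the following standard facts. See \cite{HRS,UV,FHN,HPSS} for the formats and \cite{BCR} for semialgebraic sets.
\begin{itemize}[leftmargin=*]
\item The algebraic set $\M_{\le k}$ consists of all contractions of cores, one per vertex, with bond sizes $k$. It is thus irreducible. For feasible $k$, the set $\M_k$ is a manifold of the same dimension.
\item In the TT format, $k$ is feasible if and only if $k_i\le n_ik_{i-1}$ and $k_{i-1}\le n_ik_i$ for $i=1,\dots,d$, where $k_0=k_d=1$.
\item Semialgebraic maps do not increase dimension, and dimensions add in products. If all fibers of a semialgebraic map have dimension at most $j$, then the dimension of its domain exceeds that of its image by at most $j$.
\item A property holds for \emph{generic} $A\in\M_{\le k}$ if it holds outside a semialgebraic subset of smaller dimension, or equivalently outside a proper algebraic subset. It then holds with probability one for independent Gaussian cores, which is the model of the synthetic experiments in \cite{VVB}. The generic elements of $\M_{\le k}$ share one rank, the largest feasible tuple that is at most $k$.
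\end{itemize}

\subsection{Compact notations}\label{sec:windows}

Fix $X\in\M_r$. For each ordered pair $u\sim v$, let the $r_{uv}$ columns of $L_{uv}$ be an orthonormal basis of the column space of $X\unf{uv}$. Since $X$ is unchanged when $L_{tu}L_{tu}^\top$ is applied to the modes in $B_{tu}$, these bases are nested:
\begin{equation}\label{eq:nested}
L_{uv}=\Big(I_{n_u}\otimes\bigotimes_{t\sim u,\,t\ne v}L_{tu}\Big)K_{uv},\qquad
K_{uv}\in\R^{m_{uv}\times r_{uv}},\qquad m_{uv}:=n_u\prod_{t\sim u,\,t\neq v}r_{tu},
\end{equation}
where $K_{uv}^\top K_{uv}=I$. In the TT format, $K_{i,i+1}$ and $K_{i,i-1}$ are the reshaped orthogonal cores $X_i'$ and $X_i''$ of \cite{VVB}. Tensor factors are always matched by their labels, so their order plays no role.

For a subtree $S$, let $\partial S$ be the set of pairs $(t,w)$ with $t\sim w$, $t\notin S$ and $w\in S$. Define
\[
\E_S:=\bigotimes_{w\in S}\R^{n_w}\otimes\bigotimes_{(t,w)\in\partial S}\R^{r_{tw}},\qquad
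L_S:=I\otimes\bigotimes_{(t,w)\in\partial S}L_{tw},\qquad
A_{[S]}:=L_S^\top A .
\]
The map $L_S:\E_S\to\E$ is an isometry whose range contains $X$. We call $A_{[S]}$ the \emph{window} of $A$ on $S$, and we omit braces in subscripts such as $A_{[u]}$ and $A_{[u,v]}$. When an element of $\E_S$ is unfolded along an edge of $S$, the index $(t,w)$ goes with the vertex $w$.

Suppose that $|S|\ge2$ and that $u$ is a leaf of $S$, with neighbor $v\in S$. The indices of $\E_S$ at $u$ form a factor $\R^{m_{uv}}$. Let $\kappa_u:\E_S\to\E_{S\setminus u}$ apply $K_{uv}^\top$ to this factor. By \eqref{eq:nested},
\begin{equation}\label{eq:leaf}
L_{S\setminus u}=L_S\kappa_u^\top,\qquad \kappa_uA_{[S]}=A_{[S\setminus u]}.
\end{equation}
Every subtree $R\subseteq S$ is reached from $S$ by deleting leaves, so $L_R\E_R\subseteq L_S\E_S$. Finally, put
\[
Q_{uv}(A):=L_{uv}^\top A\unf{uv}L_{vu},\qquad
\U_X:=\{A\in\E\mid \det Q_{uv}(A)\neq0\text{ for all }u\sim v\}.
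\]
The set $\U_X$ is Zariski open and contains $X$. With $A_{[u]}$ reshaped to size $m_{uv}\times r_{uv}$, we have
\begin{equation}\label{eq:Q}
Q_{uv}(A)=K_{uv}^\top A_{[u]}.
\end{equation}

\subsection{Tangent and normal space}

Define
\[
\T_X:=\sum_{v\in\V}L_v\E_v,\qquad
N_S:=\{Y\in\E_S\mid \kappa_uY=0\text{ for every leaf $u$ of }S\}\quad(|S|\ge2),
\]
and
\[
H_{uv}(G):=(I-L_{uv}L_{uv}^\top)\,G\unf{uv}\,(I-L_{vu}L_{vu}^\top).
\]
The space $\T_X$ is spanned by the variations of single cores and is the tangent space to $\M_r$ at $X$. We write $\mathcal{P}_X$ for the orthogonal projection onto it. The next lemma says that the spaces $N_S$ keep a triangular structure when the bases $L_{tw}$ are tilted.

\begin{lemma}\label{lem:triangular}
Let matrices $D_{tw}$ satisfy $L_{tw}^\top D_{tw}=I$ for all $t\sim w$, and let $D_S$ be defined like $L_S$ with $D_{tw}$ in place of $L_{tw}$. Then $L_S^\top D_S=I$. If $S$ and $R$ are subtrees with $|S|\ge2$ and $S\not\subseteq R$, then $S$ has a leaf $w\notin R$ such that $L_R^\top D_SY=0$ for all $Y\in\E_S$ with $\kappa_wY=0$.
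\end{lemma}
\begin{proof}
The first claim holds factor by factor. For the second, take $w\in S$ at maximal distance from $R$, and let $x$ be its neighbor in the direction of $R$. All other neighbors of $w$ are farther from $R$. Hence $w$ is a leaf of $S$ with neighbor $x\in S$, and $R\subseteq B_{xw}$. It suffices to show that $L_{B_{xw}}^\top D_SY=0$. The map $L_{B_{xw}}^\top$ applies $L_{wx}^\top$ to the modes in $B_{wx}$, and \eqref{eq:nested} gives
\[
L_{wx}^\top\Big(I_{n_w}\otimes\bigotimes_{t\sim w,\,t\ne x}D_{tw}\Big)=K_{wx}^\top .
\]
Thus $L_{B_{xw}}^\top D_S$ factors through $\kappa_w$.
\end{proof}

For a path, the following decomposition underlies the parametrization in \cite{Kutschan}. In physics it is known as the splitting into kept and discarded spaces \cite{HHS,GLD}.

\begin{lemma}\label{lem:decomp}
Every $G\in\E$ is a unique sum of mutually orthogonal terms
\begin{equation}\label{eq:decomp}
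G=\mathcal{P}_XG+\sum_{|S|\ge2}L_SG_{(S)},\qquad G_{(S)}\in N_S,
\end{equation}
and $H_{uv}(G)=\sum_{S\ni u,v}(L_SG_{(S)})\unf{uv}$. For every subtree $R$, the space $L_R\E_R$ is spanned by the $L_v\E_v$ with $v\in R$ and the $L_SN_S$ with $S\subseteq R$.
\end{lemma}
\begin{proof}
For $|R|\ge2$, the orthogonal complement of $N_R$ is the sum of the ranges of the maps $\kappa_u^\top$. The last claim follows from \eqref{eq:leaf} by induction on $|R|$, and $R=\V$ shows that the spaces in \eqref{eq:decomp} span $\E$. Of two distinct subtrees, one is not contained in the other. Lemma~\ref{lem:triangular} with $D=L$ therefore shows that the spaces $L_SN_S$ are orthogonal to each other, and it also shows that they are orthogonal to $\T_X$.

If a subtree $S$ lies in $B_{vu}$, then the unfoldings along $uv$ of the elements of $L_S\E_S$ have their columns in the range of $L_{uv}$. So $H_{uv}$ vanishes on $L_S\E_S$, and the same holds if $S\subseteq B_{uv}$. Any other $S$ contains $u$ and $v$. Then Lemma~\ref{lem:triangular}, with $R=B_{vu}$ and $R=B_{uv}$, shows that the two projections in $H_{uv}$ leave $(L_SG_{(S)})\unf{uv}$ unchanged.
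\end{proof}

\section{Methodology}

This section contains the change of coordinates and its application to stationary points. Each part ends with examples that show why its hypotheses are needed.

\subsection{Simultaneous Schur complement}\label{sec:schur}

\subsubsection{Construction}

Let $A\in\U_X$. Suppose that two disjoint subtrees $S\ni u$ and $R\ni v$ are joined by the edge $uv$. Regard $Y\in\E_S$ as a matrix with column index $(v,u)$, and $Y'\in\E_R$ as a matrix with row index $(u,v)$. We \emph{glue} them by
\[
Y\star Y':=Y\,Q_{uv}(A)^{-1}\,Y'\in\E_{S\cup R}.
\]
Since $Q_{vu}=Q_{uv}^\top$, this does not depend on the orientation of the edge. Gluings along different edges involve different indices and can be done in any order. By \eqref{eq:Q},
\begin{equation}\label{eq:unit}
\kappa_u\big(A_{[u]}\star Y'\big)=Y'.
\end{equation}
Let $Y=(Y_R)$ be a family with one tensor $Y_R\in\E_R$ for each subtree. For $F\subseteq E(S)$, we let $Y_S^F\in\E_S$ be the result of gluing the tensors $Y_R$, where $R$ runs through the components of $S$ after the edges in $F$ are deleted.

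\begin{definition}[Simultaneous Schur complement]
For $A\in\U_X$, let $W$ be the family of windows $W_R:=A_{[R]}$. The \emph{cumulants} of $A$ and the \emph{simultaneous Schur complement} of $A$ with respect to $X$ are
\[
C_S(A):=\sum_{F\subseteq E(S)}(-1)^{|F|}\,W_S^F,\qquad
\Lambda_X(A):=\mathcal{P}_X(A-X)+\sum_{|S|\ge2}L_SC_S(A).
\]
\end{definition}

For $d=2$, the cumulant $C_{\V}(A)=A-AL_{21}(L_{12}^\top AL_{21})^{-1}L_{12}^\top A$ is the usual Schur complement. The number of terms grows exponentially with $d$, but Section~\ref{sec:TT} shows how to evaluate the map on cores.

\begin{theorem}\label{thm:main}
Let $X\in\M_r$.
\begin{enumerate}[label=(\roman*)]
\item For $A\in\U_X$ and $|S|\ge2$, the cumulant $C_S(A)$ lies in $N_S$. The map $\Lambda_X$ is a bijection from $\U_X$ onto $\U_X-X$, with inverse
\begin{equation}\label{eq:inverse}
\Phi_X(G)=\sum_{F\subseteq E(\V)}Y_{\V}^F,\qquad Y_v:=(X+G)_{[v]},\qquad Y_S:=G_{(S)}\quad(|S|\ge2),
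\end{equation}
where gluing uses $Q_{uv}(X+G)$. Both maps are rational, and their denominators are products of the determinants of the matrices $Q_{uv}$.
\item For all $A\in\U_X$ and all edges $uv$,
\[
\rank A\unf{uv}=r_{uv}+\rank H_{uv}\big(\Lambda_X(A)\big).
\]
\item $\Lambda_X(X)=0$ and $\mathrm{D}\Lambda_X(X)=\mathrm{id}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Two tensors have the same windows on all single vertices if and only if their difference lies in $\T_X^\perp$. By \eqref{eq:Q}, the set $\U_X$ is therefore a union of affine spaces $\xi+\T_X^\perp$ with $\xi\in\T_X\cap\U_X$, and the gluing operation is constant on each of them. Fix one such $\xi$, and consider families $Y$ with $Y_v=\xi_{[v]}$ for all $v$. Define two transformations of these families by
\[
\mathsf{M}(Y)_S:=\sum_{F\subseteq E(S)}Y_S^F,\qquad
\mathsf{C}(Y)_S:=\sum_{F\subseteq E(S)}(-1)^{|F|}Y_S^F .
\]
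In either composition, the coefficient of $Y_S^F$ is $\sum_{F'\subseteq F}(-1)^{|F'|}$, which vanishes unless $F=\emptyset$. Hence $\mathsf{M}$ and $\mathsf{C}$ are inverse to each other.

Call $Y$ \emph{consistent} if $\kappa_uY_S=Y_{S\setminus u}$ for every $S$ with $|S|\ge2$ and every leaf $u$ of $S$. Call it \emph{normal} if $\kappa_uY_S=0$ in all these cases. By \eqref{eq:leaf}, the consistent families are exactly the families of windows of the tensors $A=Y_\V\in\xi+\T_X^\perp$.

Let $u$ be a leaf of $S$ with edge $e\in E(S)$, and let $F\subseteq E(S\setminus u)$. By \eqref{eq:unit}, every family satisfies $\kappa_uY_S^{F\cup e}=Y_{S\setminus u}^F$. In $Y_S^F$, the vertex $u$ is a leaf of a component with at least two vertices, and $\kappa_u$ acts only on the tensor of that component. Thus
\[
\kappa_uY_S^F=\begin{cases}Y_{S\setminus u}^F&\text{if $Y$ is consistent},\\ 0&\text{if $Y$ is normal}.\end{cases}
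\]
Summing over $F$, we see that $\mathsf{C}$ maps consistent families to normal ones and that $\mathsf{M}$ maps normal families to consistent ones. By Lemma~\ref{lem:decomp}, $\Lambda_X$ is then a bijection from $\xi+\T_X^\perp$ onto $\xi-X+\T_X^\perp$, with inverse \eqref{eq:inverse}. Rationality is visible in the formulas. For later use, we record that the family $C$ of cumulants of $A$ satisfies
\begin{equation}\label{eq:moments}
A_{[S]}=\sum_{F\subseteq E(S)}C_S^F .
\end{equation}

(ii) For all $t\sim w$, put
\begin{equation}\label{eq:D}
D_{tw}:=A\unf{tw}L_{wt}\,Q_{tw}(A)^{-1}=A_{[B_{tw}]}\,Q_{tw}(A)^{-1}.
\end{equation}
Then $L_{tw}^\top D_{tw}=I$. Fix the edge $uv$ and group the terms of \eqref{eq:moments} for the whole tree. By \eqref{eq:moments} for $B_{uv}$ and $B_{vu}$, the terms with $uv\in F$ add up to $A_{[B_{uv}]}\star A_{[B_{vu}]}$. In any other term, $u$ and $v$ lie in a common component $S$. For fixed $S$, summing over the remaining edges glues $A_{[B_{tw}]}$ to $C_S$ at each $(t,w)\in\partial S$, which gives $D_SC_S$. Therefore
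\begin{equation}\label{eq:Sigma}
\Sigma:=A\unf{uv}-A\unf{uv}L_{vu}\,Q_{uv}(A)^{-1}L_{uv}^\top A\unf{uv}=\sum_{S\ni u,v}(D_SC_S)\unf{uv}.
\end{equation}
In orthonormal bases that extend $L_{uv}$ and $L_{vu}$, the matrix $\Sigma$ is the Schur complement of the block $Q_{uv}(A)$, padded with zeros. So $\rank\Sigma=\rank A\unf{uv}-r_{uv}$.

We now factor the right-hand side of \eqref{eq:Sigma}. Let $\mathcal{S}_{uv}$ be the set of subtrees $S$ with $u\in S\subseteq B_{uv}$. For such $S$, let $\E_S^\circ$, $L_S^\circ$ and $D_S^\circ$ be $\E_S$, $L_S$ and $D_S$ without the factor labeled $(v,u)$. Let $N_S^\circ\subseteq\E_S^\circ$ be the common kernel of the $\kappa_w$, where $w\neq v$ runs through the leaves of $S\cup\{v\}$. The subtrees containing $u$ and $v$ are the unions $S_1\cup S_2$ with $S_1\in\mathcal{S}_{uv}$ and $S_2\in\mathcal{S}_{vu}$, and
\[
N_{S_1\cup S_2}=N_{S_1}^\circ\otimes N_{S_2}^\circ,\qquad D_{S_1\cup S_2}=D_{S_1}^\circ\otimes D_{S_2}^\circ .
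\]
In orthonormal bases of the spaces $N_S^\circ$, define the block matrices
\begin{equation}\label{eq:Gamma}
\Gamma_{uv}(A):=\big[\,C_{S_1\cup S_2}(A)\,\big]_{S_1\in\mathcal{S}_{uv},\,S_2\in\mathcal{S}_{vu}},\qquad
J_{uv}^D:=\big[\,D_S^\circ|_{N_S^\circ}\,\big]_{S\in\mathcal{S}_{uv}},
\end{equation}
the second being a block row. Define $J_{uv}^L$ in the same way. Then \eqref{eq:Sigma} and Lemma~\ref{lem:decomp} read
\begin{equation}\label{eq:factor}
\Sigma=J_{uv}^D\,\Gamma_{uv}(A)\,(J_{vu}^D)^\top,\qquad
H_{uv}\big(\Lambda_X(A)\big)=J_{uv}^L\,\Gamma_{uv}(A)\,(J_{vu}^L)^\top .
\end{equation}

It remains to show that the outer factors are injective. For $S,R\in\mathcal{S}_{uv}$, apply Lemma~\ref{lem:triangular} to the subtrees $S\cup B_{vu}$ and $R\cup B_{vu}$, whose maps are $D_S^\circ\otimes I$ and $L_R^\circ\otimes I$. It shows that $(L_R^\circ)^\top D_S^\circ$ is the identity if $S=R$, and vanishes on $N_S^\circ$ if $S\not\subseteq R$. Suppose that $\sum_SD_S^\circ y_S=0$ with $y_S\in N_S^\circ$ not all zero. Take $R$ minimal under inclusion with $y_R\ne0$. Applying $(L_R^\circ)^\top$ gives $y_R=0$, a contradiction. So $J_{uv}^D$ is injective. For $D=L$, the same relations show that $J_{uv}^L$ has orthonormal columns. The argument also applies with $u$ and $v$ exchanged, and hence
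\begin{equation}\label{eq:rankGamma}
\rank A\unf{uv}-r_{uv}=\rank\Gamma_{uv}(A)=\rank H_{uv}\big(\Lambda_X(A)\big).
\end{equation}

(iii) By \eqref{eq:rankGamma}, a tensor in $\U_X\cap\M_{\le r}$ has $C_S=0$ for all $|S|\ge2$. Since $X\in L_v\E_v\subseteq\M_{\le r}$, we obtain $\Lambda_X(X+G)=G$ for all small $G\in L_v\E_v$, including $G=0$. Next, let $G=L_SY$ with $Y\in N_S$. At most two terms of \eqref{eq:inverse} are nonzero. The term with all edges deleted is $\Phi_X(0)=X$. The other has the components $S$ and single vertices. By \eqref{eq:moments} for $X$, it equals $D_SY$ with the matrices \eqref{eq:D} of $X$, and these are the $L_{tw}$. So $\Phi_X(G)=X+G$. The derivative is thus the identity on subspaces that span $\E$.
\end{proof}

The theorem also determines the ranks of all windows.

\begin{corollary}\label{cor:window}
Let $A\in\U_X$, and let $uv$ be an edge of a subtree $R$. Let $\Gamma_{uv}^R(A)$ be the submatrix of $\Gamma_{uv}(A)$ formed by the blocks with $S_1\cup S_2\subseteq R$. Then
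\[
\rank A_{[R]}\unf{uv}=r_{uv}+\rank\Gamma_{uv}^R(A).
\]
\end{corollary}
\begin{proof}
Regard $\E_R$ as a tensor space on the tree $R$ by merging each index $(t,w)\in\partial R$ with mode $w$. The map $L_R$ is a tensor product of isometries on these enlarged modes, and $X=L_RX_{[R]}$. So $X_{[R]}$ has rank $r_e$ on each edge $e$ of $R$, and its bases can be chosen with the same matrices $K_{uv}$. With respect to $X_{[R]}$, the tensor $A_{[R]}$ has the windows $A_{[S]}$, $S\subseteq R$, and hence the cumulants $C_S(A)$. Now apply \eqref{eq:rankGamma} on $R$.
\end{proof}

\subsubsection{The variety and its tangent cone}

The \emph{tangent cone} $T_X\M_{\le k}$ is the set of limits of $(A_j-X)/t_j$ with $A_j\in\M_{\le k}$ and $t_j\downarrow0$. A pair $(\M_k,\M_r)$ satisfies \emph{Whitney's condition (b)} at $X\in\M_r$ if the following holds. Whenever $A_j\in\M_k$ and $X_j\in\M_r$ tend to $X$, and both the tangent spaces $T_{A_j}\M_k$ and the lines $\R(A_j-X_j)$ converge, the limit line lies in the limit space.

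\begin{corollary}\label{cor:cone}
Let $X\in\M_r$. For every $k\ge r$, the same map $\Lambda_X$ restricts to an isomorphism
\[
\M_{\le k}\cap\U_X\ \longrightarrow\ T_X\M_{\le k}\cap(\U_X-X).
\]
Moreover, all pairs $(\M_k,\M_r)$ with $k\ne r$ satisfy Whitney's condition (b) at $X$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}(i) and (ii), the image of $\M_{\le k}\cap\U_X$ is the intersection of $\U_X-X$ with the closed cone
\begin{equation}\label{eq:cone}
\{G\in\E\mid\rank H_e(G)\le k_e-r_e\text{ for all edges }e\}.
\end{equation}
A closed cone is its own tangent cone at $0$. By (iii), the cone \eqref{eq:cone} is therefore $T_X\M_{\le k}$.

Condition (b) is invariant under diffeomorphisms, so we check it after applying $\Lambda_X$. Near $0$, the image of $\M_r$ is $\T_X$. The image of $\M_k$ is given by $\rank H_e(G)=k_e-r_e$ for all $e$. These conditions are invariant under positive scaling and under translation by $\T_X$. The tangent space to this image at $G$ thus contains $G$ and $\T_X$, and hence every secant from $G$ to a point of $\T_X$.
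\end{proof}

The description \eqref{eq:cone} of the tangent cone agrees with those in \cite{Kutschan,YGY}. The new assertion is the isomorphism.

\subsubsection{Evaluation and stability in the TT format}\label{sec:TT}

In this subsection the tree is a path, the edge $\{i,i+1\}$ has the label $i$, and $s_i:=k_i-r_i$. We use the parametrization of the tangent cone from \cite{Kutschan}, in the form of \cite[Lemma 2.1]{VVB}. In our notation, $G\in T_X\M_{\le k}$ if and only if
\begin{equation}\label{eq:UZV}
G_{(\{i,\dots,j\})}=U_i\cdot Z_{i+1}\cdots Z_{j-1}\cdot V_j,\qquad 1\le i<j\le d,
\end{equation}
for cores $U_i\in\R^{r_{i-1}\times n_i\times s_i}$, $Z_i\in\R^{s_{i-1}\times n_i\times s_i}$ and $V_i\in\R^{s_{i-1}\times n_i\times r_i}$ such that $K_{i,i+1}^\top$ annihilates $U_i$ and $K_{i,i-1}^\top$ annihilates $V_i$. The dot contracts adjacent bond indices.

\begin{proposition}\label{prop:cores}
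If $G\in\U_X-X$ satisfies \eqref{eq:UZV}, then
\begin{equation}\label{eq:cores}
\Phi_X(G)=\begin{bmatrix}Y_1&U_1\end{bmatrix}\cdot\Delta_1\cdot
\begin{bmatrix}Y_2&U_2\\V_2&Z_2\end{bmatrix}\cdot\Delta_2\cdots\Delta_{d-1}\cdot
\begin{bmatrix}Y_d\\V_d\end{bmatrix},
\end{equation}
where $Y_i:=(X+G)_{[i]}$ and $\Delta_i:=\operatorname{diag}\big(Q_{i,i+1}(X+G)^{-1},I_{s_i}\big)$.
\end{proposition}
\begin{proof}
Expand the product by choosing the first or the second diagonal block in each $\Delta_i$. If $F$ is the set of edges where the first block is chosen, the resulting term is $Y_\V^F$ in \eqref{eq:inverse}.
\end{proof}

Block products of this shape were used by Kutschan \cite{Kutschan} to retract tangent vectors. With the factors $\Delta_i$, the product depends only on $G$, is injective in $G$, and reaches all of $\M_{\le k}\cap\U_X$. For $k=r$, formula \eqref{eq:cores} is the two-sided sketching formula of \cite{KVV} with sketches taken from $X$. Since $\mathcal{P}_X(\Phi_X(G)-X)=G$ in that case, it is the orthographic retraction in the sense of \cite{AM}.

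The map $\Lambda_X$ can be evaluated on cores as well. Let $A=\hat A_1\cdots\hat A_d\in\U_X$ have bond sizes $k$. Contract the first $i$ cores with $L_{i,i+1}$ and the others with $L_{i+1,i}$. This gives $M_i\in\R^{r_i\times k_i}$ and $M_i'\in\R^{k_i\times r_i}$ with $M_iM_i'=Q_{i,i+1}(A)$. The projector $I-M_i'(M_iM_i')^{-1}M_i$ has rank $s_i$. Factor it as $F_i'F_i$ with inner size $s_i$, so that $M_iF_i'=0$ and $F_iM_i'=0$. Inserting $I=M_i'(M_iM_i')^{-1}M_i+F_i'F_i$ in every bond brings $A$ into the form \eqref{eq:cores}, with $Y_i=A_{[i]}$ and
\[
U_i=M_{i-1}\cdot\hat A_i\cdot F_i',\qquad Z_i=F_{i-1}\cdot\hat A_i\cdot F_i',\qquad V_i=F_{i-1}\cdot\hat A_i\cdot M_i',
\]
where $M_0=M_d'=1$. The two vanishing products are the required conditions on $U_i$ and $V_{i+1}$. As $\Phi_X$ is injective, these are parameters of $\Lambda_X(A)$. Both directions cost $O(d\max_in_i\max_ik_i^3)$ operations. At a stationary point, the projectors $M_i'(M_iM_i')^{-1}M_i$ play the role of the idempotents in \cite[Theorem 3.2]{VVB}.

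Near $X$, the map also preserves the small singular values to high relative accuracy.

\begin{proposition}\label{prop:sv}
Let $\sigma:=\min_i\sigma_{r_i}(X\unf{i})$ and $\delta:=\|A-X\|<\sigma$. Suppose that $\theta:=\sqrt d\,\delta/(\sigma-\delta)\le1/2$. Then $A\in\U_X$, and $G:=\Lambda_X(A)$ satisfies, for all $i$ and $j\ge1$,
\[
(1-\theta)^4\,\sigma_j\big(H_i(G)\big)\le\sigma_{r_i+j}\big(A\unf{i}\big)\le(1+\theta)^2\,\sigma_j\big(H_i(G)\big).
\]
\end{proposition}
\begin{proof}
Put $\eta:=\delta/(\sigma-\delta)$. The singular values of each $Q_{tw}(A)$ are at least $\sigma-\delta$. Hence $A\in\U_X$, and
\[
D_{tw}-L_{tw}=(I-L_{tw}L_{tw}^\top)(A-X)\unf{tw}L_{wt}Q_{tw}(A)^{-1}
\]
has spectral norm at most $\eta$. On a path, $J^D$ has at most $d$ blocks, each with at most one factor $D_{tw}$. So $\|J^D-J^L\|_2\le\theta$. As $J^L$ has orthonormal columns, \eqref{eq:factor} gives
\[
(1-\theta)^2\sigma_j(H_i(G))\le\sigma_j(\Sigma)\le(1+\theta)^2\sigma_j(H_i(G)).
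\]
Since $A\unf{i}-\Sigma$ has rank $r_i$, we have $\sigma_{r_i+j}(A\unf{i})\le\sigma_j(\Sigma)$. Conversely, in the orthonormal bases used after \eqref{eq:Sigma}, block elimination turns $A\unf{i}$ into $\operatorname{diag}(Q_{i,i+1}(A),\Sigma)$, with the zero padding of $\Sigma$ omitted. Each of the two elimination matrices has norm at most $1+\eta$. Moreover $\|\Sigma\|_2\le\delta(1+\eta)\le\sigma-\delta$, so singular value number $r_i+j$ of the block diagonal matrix is $\sigma_j(\Sigma)$. Hence $\sigma_{r_i+j}(A\unf{i})\ge(1+\eta)^{-2}\sigma_j(\Sigma)\ge(1-\theta)^2\sigma_j(\Sigma)$.
\end{proof}

\subsubsection{Example: crossing unfoldings}

Two bipartitions of the modes \emph{cross} if all four intersections of their parts are nonempty. A family of bipartitions without a crossing pair consists of edge cuts of a tree whose vertices carry groups of modes \cite{Buneman}, so Theorem~\ref{thm:main} applies to it. The theorem extends to no other family.

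\begin{proposition}
Let all $n_v\ge2$ and $X=e_1\otimes\cdots\otimes e_1$. No diffeomorphism $\Lambda$ defined near $X$, with $\Lambda(X)=0$ and $\mathrm{D}\Lambda(X)=\mathrm{id}$, satisfies the rank identity of Theorem~\ref{thm:main}(ii) for two crossing bipartitions.
\end{proposition}
\begin{proof}
After grouping modes, the order is four and the bipartitions are $12|34$ and $13|24$. Put $x:=e_1\otimes e_1$, $g:=e_2\otimes e_2$ and $G:=g\otimes x+x\otimes g$. Then $H_{12|34}(G)=0$ and $\rank H_{13|24}(G)=2$. For small $t\ne0$, the tensor $A(t):=\Lambda^{-1}(tG)$ would thus be a product $M(t)\otimes M'(t)$ of two matrices with $\rank M(t)\cdot\rank M'(t)=3$. But $A(t)=X+tG+o(t)$. Its slices $A(t)(:,:,1,1)$ and $A(t)(1,1,:,:)$ equal $x+tg+o(t)$ and have rank at least two. They are multiples of $M(t)$ and $M'(t)$, so the product of the ranks is at least four.
\end{proof}

\subsection{Stationary points}\label{sec:stat}

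\subsubsection{Targets with a given stationary point}

A point $X\in\M_r$ is \emph{stationary} for the target $A$ if the Riemannian gradient of $f$ on $\M_r$ vanishes at $X$, that is, if $A\in X+\T_X^\perp$. As in \cite{VVB}, the normal part of the tangent cone is $T_X^\perp\M_{\le k}:=T_X\M_{\le k}\cap\T_X^\perp$. Let $\nu$ be the largest number of pairwise disjoint edges of the tree. It equals $\lfloor d/2\rfloor$ in the TT format.

\begin{theorem}\label{thm:targets}
Let $X\in\M_r$. Then $X+\T_X^\perp\subseteq\U_X$, and $\Phi_X:\T_X^\perp\to X+\T_X^\perp$ is a polynomial bijection of degree at most $\nu$ with polynomial inverse. For every $k\ge r$,
\[
\{A\in\M_{\le k}\mid X\text{ is stationary for }A\}=\Phi_X\big(T_X^\perp\M_{\le k}\big).
\]
If $X$ is stationary for $A\in\M_{r'}$, then $r_e'-r_e=\rank\Gamma_e(A)$ for every edge $e$. In particular $r\le r'$, and $r=r'$ only if $X=A$.
\end{theorem}
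\begin{proof}
For $A\in X+\T_X^\perp$, we have $A_{[v]}=X_{[v]}$ and $Q_{uv}(A)=Q_{uv}(X)$. So $A\in\U_X$, and the denominators of $\Lambda_X$ and $\Phi_X$ are constant on the two spaces. The degree of a term of \eqref{eq:inverse} is the number of its components with at least two vertices, which is at most $\nu$. The remaining claims follow from Theorem~\ref{thm:main}, \eqref{eq:rankGamma} and Corollary~\ref{cor:cone}. If $r=r'$, then all cumulants with $|S|\ge2$ vanish and $A=\Phi_X(0)=X$.
\end{proof}

If $\nu=1$, then $\Phi_X(G)=X+G$ on $\T_X^\perp$, and the residual itself lies in $T_X\M_{\le r'}$. This covers matrices, the Tucker format, and the TT format of order three, for which the inclusion is stated in \cite[Proposition 2]{VOAV}.

\subsubsection{Rank estimation}

At a stationary point, define the $m_{uv}\times m_{vu}$ matrix
\[
P_{uv}:=(X-A)_{[u,v]}\unf{uv}.
\]
Since $A_{[u]}\star A_{[v]}=X_{[u]}\star X_{[v]}=X_{[u,v]}$, it equals $-C_{\{u,v\}}(A)$. In the TT format it is the matrix $P_i=P_i(X,\nabla f(X))$ of \cite{VVB}. The estimate therefore sees one block of the matrix $\Gamma_{uv}(A)$, whose rank is the quantity sought. In particular, $\rank P_{uv}\le r'_{uv}-r_{uv}$ always holds.

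To find the value of the estimate, we treat all windows together. Let $r\le r'$ be feasible and let $R$ be a subtree. Define recursively, starting from the boundary of $R$,
\[
\mu_{tw}:=r_{tw}\quad\text{for }(t,w)\in\partial R,\qquad
\mu_{uv}:=\min\Big\{r'_{uv},\ n_u\prod_{t\sim u,\,t\ne v}\mu_{tu}\Big\}\quad\text{for }u\sim v\text{ in }R,
\]
and put $\rho_{uv}^R:=\min\{\mu_{uv},\mu_{vu}\}$. For a \emph{fixed} $X\in\M_r$, Lemma~\ref{lem:fixed} in the appendix shows that $\rho_{uv}^R$ is the maximal and the generic rank of $A_{[R]}\unf{uv}$ on $\M_{\le r'}$. This does not yet apply to stationary points, since they depend on $A$. The next theorem shows that the dependence causes no loss of rank.

\begin{theorem}\label{thm:generic}
Let $r'$ be feasible. For generic $A\in\M_{r'}$, the following holds for every $r$, every stationary point $X\in\M_r$, every subtree $R$ and every edge $uv$ of $R$:
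\[
\rank A_{[R]}\unf{uv}=\rho_{uv}^R .
\]
In particular,
\begin{equation}\label{eq:P}
r_{uv}+\rank P_{uv}=\min\{r'_{uv},\,m_{uv},\,m_{vu}\}.
\end{equation}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:targets}, only ranks $r\le r'$ occur. There are thus finitely many choices of $r$, $R$ and $uv$, and we fix one. Let
\[
\mathcal{Z}:=\big\{(X,A)\in\M_r\times\M_{r'}\bigm| A-X\in\T_X^\perp,\ \rank A_{[R]}\unf{uv}<\rho_{uv}^R\big\},
\]
where the window is taken with respect to $X$. Its rank does not depend on the choice of the bases $L_{tw}$, and $\mathcal{Z}$ is semialgebraic.

Fix $X$ such that the fiber $\mathcal{Z}_X:=\{A\mid(X,A)\in\mathcal{Z}\}$ is nonempty. We compare it with the set obtained by dropping stationarity,
\[
\mathcal{D}_X:=\big\{A\in\M_{r'}\cap\U_X\bigm|\rank A_{[R]}\unf{uv}<\rho_{uv}^R\big\}.
\]
By Lemma~\ref{lem:fixed}, $\dim\mathcal{D}_X\le\dim\M_{r'}-1$. By \eqref{eq:rankGamma} and Corollary~\ref{cor:window}, membership of $A\in\U_X$ in $\mathcal{D}_X$ depends only on the cumulants $C_S(A)$ with $|S|\ge2$, that is, on the component of $\Lambda_X(A)$ in $\T_X^\perp$. The fiber $\mathcal{Z}_X$ consists of the elements of $\mathcal{D}_X$ for which the component in $\T_X$ is zero. Since $\U_X-X$ is invariant under translation by $\T_X^\perp$, we obtain
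\[
\Lambda_X(\mathcal{D}_X)=\big((\U_X-X)\cap\T_X\big)\times\Lambda_X(\mathcal{Z}_X)\subseteq\T_X\times\T_X^\perp .
\]
The first factor is a nonempty open subset of $\T_X$. Hence
\[
\dim\mathcal{Z}_X\le\dim\M_{r'}-1-\dim\M_r .
\]
This bound holds for every nonempty fiber over $\M_r$, so $\dim\mathcal{Z}\le\dim\M_{r'}-1$. The projection of $\mathcal{Z}$ to $\M_{r'}$ obeys the same bound, which proves the first claim. Equation \eqref{eq:P} is the case $R=\{u,v\}$, combined with Corollary~\ref{cor:window}.
\end{proof}

In the TT format, \eqref{eq:P} is \eqref{eq:introP}. For $R=\{p,\dots,q\}$ and $p\le i<q$, the feasibility inequalities for $r'$ reduce the recursion to
\[
\rho_i^R=\min\{r_i',\ r_{p-1}n_p\cdots n_i,\ n_{i+1}\cdots n_qr_q\}.
\]
So, for a generic target, a window at any stationary point reveals $r_i'$ as soon as its unfolding has at least $r_i'$ rows and columns. If all $n_j\ge n\ge2$ and $r_i'\ge2$, then $\lceil\log_nr_i'\rceil$ modes on each side of the edge suffice, or all modes on a side that has fewer. This holds even at a stationary point of rank one.

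\subsubsection{Examples}\label{sec:ex2}

The first example shows that the degree in Theorem~\ref{thm:targets} cannot be lowered in general. Take the TT format with $d=2\nu$, $n_i=2$, $X=e_1^{\otimes d}$ and $k=(2,1,2,\dots,1,2)$. An element of $\M_{\le k}$ is a tensor product of $\nu$ matrices. Those for which $X$ is stationary are
\[
A=\bigotimes_{j=1}^{\nu}\,(e_1\otimes e_1+t_j\,e_2\otimes e_2),\qquad t\in\R^\nu .
\]
The numbers $t_1,\dots,t_\nu$ and their product are entries of $A$. Any polynomial map from the linear space $T_X^\perp\M_{\le k}$ onto this set thus has degree at least $\nu$. If $\nu\ge2$ and $t_1t_2\ne0$, then $H_2(A-X)\ne0$, so the residual lies outside $T_X\M_{\le k}$.

The second example shows that genericity is needed in Theorem~\ref{thm:generic}. Take the TT format with $d\ge3$, and let
\begin{equation}\label{eq:GHZ}
A=2\,e_1^{\otimes d}+e_2^{\otimes d},\qquad X=2\,e_1^{\otimes d}.
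\end{equation}
By the Eckart--Young theorem, $X$ is the unique best approximation of $A$ among all tensors that have an unfolding of rank at most one. Every window on two adjacent modes contracts some other mode with $e_1$. Hence $P_i=0$ for all $i$, although $r_i'-r_i=1$. This contradicts the rank identities of \cite[Proposition 2]{VOAV} for $d=3$ and of \cite[Proposition 3.3]{VVB} for $d\ge4$. Their proofs cancel outer matrix factors that need not have full rank.

The third example shows that the minimum is needed. For $d=4$, $n_i=2$, $r=(1,1,1)$ and $r'=(2,4,2)$, formula \eqref{eq:introP} gives $\rank P_2=1$, whereas $r_2'-r_2=3$.

\section{Riemannian rank-adaptive method}\label{sec:RRAM}

We now follow the rank update through all outer iterations. For this we first need stationary points of the updated rank to exist, which is not automatic because $\M_r$ is not closed.

\subsection{Rank of the minimizers}

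A point $X\in\M_{\le k}$ is \emph{Bouligand stationary} for \eqref{eq:LRTAP} if $\langle A-X,G\rangle\le0$ for all $G\in T_X\M_{\le k}$. Every local minimizer has this property. A minimizer can leave part of the allowed rank unused: for the target \eqref{eq:GHZ} and the feasible bound $k=(2,1,\dots,1)$, it has rank $(1,\dots,1)$. This does not happen for generic targets.

\begin{theorem}\label{thm:fullrank}
Let $r'$ be feasible, on any tree. For generic $A\in\M_{r'}$ and every $k$, the rank of each Bouligand stationary point of \eqref{eq:LRTAP} is the largest feasible tuple that is at most $\ell:=\min\{k,r'\}$. In particular, if $k\le r'$ is feasible, then all local and global minimizers have rank exactly $k$.
\end{theorem}
\begin{proof}
Let $A$ be as in Theorem~\ref{thm:generic} and let $X$ be Bouligand stationary. The tangent cone at $0$ contains all rank-one tensors and $A\ne0$, so $X\ne0$. Let $r$ be the rank of $X$. The tangent cone contains $\T_X$. Hence $X$ is stationary on $\M_r$, and $r\le\ell$ by Theorem~\ref{thm:targets}.

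Call a subtree $S$ with $|S|\ge2$ \emph{slack} if $r_e<\ell_e$ for all $e\in E(S)$. The space $N_S$ is a tensor product of one space per vertex of $S$. For an elementary tensor $Y$ of this product, Lemma~\ref{lem:decomp} shows that $H_e(L_SY)$ has rank at most one if $e\in E(S)$ and is zero otherwise. If $S$ is slack, then $\pm L_SY$ lies in the cone \eqref{eq:cone}, and so $A-X\perp L_SN_S$. The subtrees of a slack $S$ are slack or single vertices. The last claim of Lemma~\ref{lem:decomp} therefore gives $A_{[S]}=X_{[S]}$. By Theorem~\ref{thm:generic},
\[
\rho_e^S=r_e\qquad\text{for every slack $S$ and every }e\in E(S).
\]

Now take any $A'\in\M_{\le\ell}\cap\U_X$. If $S$ is slack, then Lemma~\ref{lem:fixed} and Corollary~\ref{cor:window} give $\Gamma_e^S(A')=0$ for $e\in E(S)$, so $C_S(A')=0$. Any other $S$ with $|S|\ge2$ contains an edge with $r_e=\ell_e$. Then $\Gamma_e(A')=0$ by \eqref{eq:rankGamma}, and again $C_S(A')=0$. Thus $A'$ has rank $r$. The set $\M_{\le\ell}\cap\U_X$ is Zariski open in $\M_{\le\ell}$ and contains $X$. So $r$ is the generic rank of $\M_{\le\ell}$.
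\end{proof}

The case of interest here is $k\not\ge r'$. For $k\ge r'$, Furman et al.\ \cite{Furman} have shown, without any genericity, that local minimizers of minimum norm in the space of cores are global.

\subsection{Number of rank updates}

Algorithm~\ref{alg:RRAM} is an idealized form of the outer loop of \cite{VVB}. All entries of $A$ are observed, the inner problems are solved to exact stationarity, and all ranks are updated at once by the exact rank of $P_i$.

\begin{algorithm}[h]
\caption{Idealized RRAM for the LRTAP in the TT format.}\label{alg:RRAM}
\begin{algorithmic}[1]
\Require $A\in\E\setminus\{0\}$
\State $r\gets(1,\dots,1)$;
\State $X\gets$ any stationary point of $f$ on $\M_r$;
\While{$P_i\ne0$ for some $i$}
\State $r_i\gets r_i+\rank P_i$ for all $i=1,\dots,d-1$;
\State $X\gets$ any stationary point of $f$ on $\M_r$;
\EndWhile
\Ensure $X$
\end{algorithmic}
\end{algorithm}

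\begin{theorem}\label{thm:RRAM}
Let $n:=\min_in_i\ge2$ and let $r'$ be a feasible TT-rank. For generic $A\in\M_{r'}$, the stationary points required by Algorithm~\ref{alg:RRAM} exist, and the sequence of ranks does not depend on how they are chosen. The algorithm returns $A$ after at most $\lceil\log_n\max_ir_i'\rceil$ rank updates. If all $n_i=n$, then $r_i=\min\{r_i',n^t\}$ after $t$ updates, and the bound is attained.
\end{theorem}
\begin{proof}
By \eqref{eq:introP}, a feasible $r\le r'$ is replaced by
\[
r_i^+=\min\{r_i',\ n_ir_{i-1},\ n_{i+1}r_{i+1}\},
\]
whichever stationary point is used. We have $r\le r^+\le r'$. Hence $r_i^+\le n_ir_{i-1}^+$ and $r_i^+\le n_{i+1}r_{i+1}^+$, so $r^+$ is feasible. For each feasible $r\le r'$, the function $f$ has a minimizer on the closed set $\M_{\le r}$. By Theorem~\ref{thm:fullrank}, it is a stationary point of rank exactly $r$. All steps are thus well defined.

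Let $r^{(t)}$ be the $t$-th iterate of $r\mapsto r^+$ from $(1,\dots,1)$. We claim that $r_i^{(t)}\ge\min\{r_i',n^t\}$. This holds for $t=0$ and for $i\in\{0,d\}$. By induction and the feasibility of $r'$,
\[
n_ir_{i-1}^{(t)}\ge\min\{n_ir_{i-1}',n^{t+1}\}\ge\min\{r_i',n^{t+1}\},
\]
and the same bound holds for $n_{i+1}r_{i+1}^{(t)}$. This proves the claim. So $r^{(t)}=r'$ once $n^t\ge\max_ir_i'$, and the sequence contains no other fixed point of the update. The algorithm therefore stops exactly when $r=r'$, and then $X=A$ by Theorem~\ref{thm:targets}. If all $n_i=n$, induction also gives $r_i^{(t)}\le n^t$.
\end{proof}

A single update suffices exactly when $r_i'\le\min\{n_i,n_{i+1}\}$ for all $i$. The noise-free synthetic targets on which \cite{VVB} reports rank detection after one outer iteration all satisfy this inequality.

\section{Conclusions}

A single birational map takes the Schur complements of all unfoldings in a tree format. It identifies each variety of bounded rank with its tangent cone on a Zariski open neighborhood of the base point, and it identifies the targets that share a stationary point with the normal part of that cone. The product structure of these coordinates shows that, for a generic target, stationary points reveal as much rank as the sizes of the windows allow. This gives the exact value of the rank estimate of \cite{VOAV,VVB}, the rank of all minimizers, and the number of rank updates of the idealized RRAM.

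The results on stationary points concern fully observed targets and exact ranks. We have not bounded the smallest nonzero singular value of $P_i$ from below, which a corresponding guarantee for sampled or noisy data would require.

\appendix

\section{Windows with respect to a fixed tensor}

The proofs of Theorems~\ref{thm:generic} and~\ref{thm:fullrank} use the following elementary rank count.

\begin{lemma}\label{lem:fixed}
Let $r\le r'$ be feasible, fix $X\in\M_r$, and let $uv$ be an edge of a subtree $R$. Then $\rank A_{[R]}\unf{uv}\le\rho_{uv}^R$ for every $A\in\M_{\le r'}$, with equality outside a proper algebraic subset.
\end{lemma}
\begin{proof}
Regard $\E_R$ as a tensor space on $R$ with mode sizes $\tilde n_w:=n_w\prod_{t:\,(t,w)\in\partial R}r_{tw}$. If $A\in\M_{\le r'}$, then $A_{[R]}$ has rank at most $r_e'$ on each edge $e$ of $R$. Conversely, every $Y\in\E_R$ with this property is the window of $L_RY$. That tensor lies in $\M_{\le r'}$, because its rank on any edge $e\notin E(R)$ is at most $r_e$. The windows are thus exactly the contractions of arbitrary cores on $R$ with bond sizes $r'$.

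For such a contraction, $Y\unf{uv}=Y_{uv}Y_{vu}^\top$. Here, for an edge $wx$ of $R$ that equals $uv$ or $vu$ or points toward $uv$, the matrix $Y_{wx}$ with $r'_{wx}$ columns is given by
\[
Y_{wx}=\Big(I_{\tilde n_w}\otimes\bigotimes_{t\in R,\ t\sim w,\ t\ne x}Y_{tw}\Big)\hat Y_w,
\]
where $\hat Y_w$ is the reshaped core at $w$. By induction from the leaves of $R$, $\rank Y_{wx}\le\mu_{wx}$. By the same induction, the cores can be chosen so that the first $\mu_{wx}$ columns of each $Y_{wx}$ are independent and the others are zero. Then $Y\unf{uv}$ has rank $\min\{\mu_{uv},\mu_{vu}\}$. So $\rho_{uv}^R$ is the maximal rank. A smaller rank means that all minors of that order vanish, which defines a proper algebraic subset of $\M_{\le r'}$.
\end{proof}

\end{document}
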